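# On inference beyond the parametric rate in a semiparametric variance function model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed design regression in which the mean has $k\ge2$ derivatives and the variance is a smooth parametric function $V$ of the mean, with $V''>-2$. The errors are independent, need not be identically distributed, and obey a known bound on their $L_s$ norms, $8\le s\le\infty$. The limiting variance of the usual $\sqrt n$-consistent parameter estimates vanishes at certain two-point error laws. We ask how small a confidence region that is valid in the whole model can be when the errors lie within a distance of order $\varepsilon$ from these two points. The exact minimax order is found for all such $k$ and $s$ and all $0\le\varepsilon\le1$, and a single region attains it without knowledge of $\varepsilon$. For bounded errors there are four regimes, ending in the rate $n^{-6k/(6k+1)}$ at $\varepsilon=0$. This is faster than the rate $n^{-4k/(4k+1)}$ suggested by the theory of quadratic functionals. The same rates are the detection boundaries for tests of homoscedasticity.

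*Key words and phrases.* Adaptive confidence region, degenerate influence function, heteroscedasticity, minimax lower bound, quadratic functional, rate of convergence.

## 1. Introduction

Suppose that
$$y_i=g(t_i)+\delta_i,\qquad E\delta_i=0,\qquad E\delta_i^2=V(g(t_i),\beta),\qquad 1\le i\le n,\tag{1.1}$$
where the errors are independent, $g$ is an unknown smooth function, $\beta=(\theta_0,\dots,\theta_{p-1})^T$, and
$$G(V(\mu,\beta))=\theta_0+\sum_{j=1}^{p-1}\theta_jH_j(\mu)\tag{1.2}$$
for known links $G$ and $H_j$. Müller and Zhao (1995) introduced this model. Under moment conditions on the errors they obtained confidence regions for $\beta$ of diameter $O_p(n^{-1/2})$, and a test that detects heteroscedasticity of order $n^{-1/2}$. We ask how far these rates can be improved without giving up validity.

Let primes on $V$ denote derivatives in $\mu$. To first order, the stochastic error of their estimator is a weighted average of the variables
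$$q_i=\delta_i^2-V'(g(t_i),\beta)\,\delta_i-V(g(t_i),\beta).\tag{1.3}$$
These have variances $\omega_i=E\delta_i^4-V^2-2V'E\delta_i^3+V'^2V$. [The third moment term is printed with a plus sign in their (4.6); the minus sign follows from their (7.14).] The quadratic (1.3) has one negative and one positive root, and the centered law on these roots has variance $V$. Hence for every $g$ and $\beta$ there are error laws under which the limiting covariance matrix is zero. We measure closeness to these laws by a bound $|q_i|\le\varepsilon$. Three examples follow.

(A) The variance is constant and $\delta_i=\pm\sigma$, as for a two-state signal on a drifting baseline. Then $\varepsilon=0$. Adding a small bounded noise, which may have a density, gives an $\varepsilon$ of the order of its amplitude.

(B) The coefficient of variation is a constant $\sigma_0$ and $y_i=g(t_i)X_i$, where $X_i$ has mean 1 and takes the values $1+\sigma_0^2\pm\sigma_0(1+\sigma_0^2)^{1/2}$. Again $\varepsilon=0$.

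(C) The errors are $\pm V^{1/2}$ and the slopes $\theta_1,\dots,\theta_{p-1}$ are small. Then $\varepsilon$ can be taken of the order of the slopes.

A confidence region must remain valid when the errors are not of this kind. Following Cai and Low (2004), we require coverage in the whole model and measure the diameter on the submodel $|q_i|\le\varepsilon$. Under the assumptions of Section 2, which include $V''>-2$ and a known moment bound, Theorems 4.1 and 4.2 give the exact order of the smallest possible diameter. For bounded errors and $g$ with $k$ derivatives it is as follows.

| Range of $\varepsilon$ | Optimal diameter |
|---|---|
| $n^{-(4k-1)/(8k+2)}\le\varepsilon\le1$ | $\varepsilon n^{-1/2}$ |
| $n^{-2k/(4k+1)}\le\varepsilon\le n^{-(4k-1)/(8k+2)}$ | $n^{-4k/(4k+1)}$ |
| $n^{-(12k+3)/(24k+4)}\le\varepsilon\le n^{-2k/(4k+1)}$ | $(\varepsilon^2/n^3)^{4k/(16k+3)}$ |
| $0\le\varepsilon\le n^{-(12k+3)/(24k+4)}$ | $n^{-6k/(6k+1)}$ |

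The last line has a simple heuristic explanation. Suppose the data look like fair signs $\pm1$, and we wish to rule out a constant variance $1-r$. A law on $\pm1$ with this variance has mean $\pm r^{1/2}$. To escape detection, such a mean must change sign about $(nr)^2$ times. A smooth function needs a length $r^{1/(2k)}$ for each change, and there each observation must leave $\{-1,1\}$ with probability of order $r$. These exceptions stay unseen only if $(nr)^2\cdot nr^{1/(2k)}\cdot r$ is bounded, that is, if $r=O(n^{-6k/(6k+1)})$.

The closest earlier result is due to Hall and Marron (1990). For a constant variance they obtained the mean squared error $n^{-1}\operatorname{var}(\delta^2)+O(n^{-8k/(4k+1)})$ and showed that the remainder has optimal order. The first two lines of the table correspond to these two terms. The last two lines pass below that remainder and, to our knowledge, are new even for a constant variance. For bounded variables with a constant mean, Martinez-Taboada and Ramdas (2026) give intervals for the variance whose leading term adapts to $\operatorname{var}(\delta^2)$.

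Other work on the effect of an unknown mean concerns rates no faster than $n^{-1/2}$. See Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026) for estimation, and Kotekal and Kundu (2023) for testing.

We borrow several tools. The quadratic correction in Section 3.2 follows Bickel and Ritov (1988) and Laurent (1996). Random signs and the second moment method are used as in Ingster and Suslina (2003). Hiding part of a moment in rare events goes back to Bahadur and Savage (1956), and flat-topped perturbations of the mean appear in Shen et al. (2020). The new ingredient, in both the upper and the lower bound, is the cost of a sign change.

Section 2 states the assumptions and Section 3 constructs the confidence region. The rates are given in Section 4 and applied to testing in Section 5. Sections 6 and 7 contain the proofs.

The scope of the results should be kept in mind. They are asymptotic, the gain over $n^{-1/2}$ concerns errors close to two-point laws, and the procedure uses the smoothness and moment bounds of the model. The lower bound uses the freedom of the error law to vary with the design point.

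## 2. The model and a nearly degenerate submodel

Fix an integer $k\ge2$, a number $s\in[8,\infty]$, a compact interval $J$, and a compact convex set $B\subset\mathbb R^p$ with nonempty interior. Write $H=(1,H_1,\dots,H_{p-1})^T$ and $\Gamma=G^{-1}$, so that $V(\mu,b)=\Gamma(b^TH(\mu))$. We assume the following.

**(M1)** The design has $t_1=0$ and $t_n=1$, and $n(t_{i+1}-t_i)$ lies between two positive constants.

**(M2)** $H$ and $\Gamma$ are infinitely differentiable near $J$ and near $\{b^TH(\mu):b\in B,\mu\in J\}$, respectively, and $\Gamma,\Gamma'>0$ there.

**(M3)** $\kappa(\mu,b):=1+\tfrac12V''(\mu,b)>0$ on $J\times B$.

**(M4)** $\beta\in B$ and $g\in\mathcal G$. Here $\mathcal G$ consists of the functions $g:[0,1]\to J$ for which $g^{(k-1)}$ has Lipschitz constant at most $L$ and all eigenvalues of $\int_0^1H(g)H(g)^T$ are at least $1/L$. Some $g_0\in C^k$ with values in the interior of $J$ satisfies both bounds strictly.

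**(M5)** $\|\delta_i\|_s\le K$, where $K\ge5\max_{J\times B}d$ and $d=(V+V'^2/4)^{1/2}$.

Condition (M3) holds for all convex variance functions. It also holds for arbitrary smooth links if $B$ is a small neighborhood of a homoscedastic parameter. It excludes the binomial variance $\mu(1-\mu)$. The eigenvalue bound is a uniform version of the identifiability condition (M9) of Müller and Zhao. We omit their continuity conditions on the third and fourth moments, which for a given $n$ do not restrict the laws at the design points.

Let $\mathcal P_n$ be the set of laws of independent observations satisfying (1.1) and (M1)–(M5). For $0\le\varepsilon\le1$ let
$$\mathcal P_n(\varepsilon)=\{P\in\mathcal P_n:\ |q_i|\le\varepsilon\text{ a.s. for all }i\}.$$

Put $\gamma=1-2/s$ and $\bar r=n^{-4k/(4k+1)}$. For $r>0$ define two lengths
$$w=\max\{r^{1/(2k)},\,(n^3r^2)^{-\gamma/(2k+\gamma)}\},\qquad v=r^{1/2}w^{1-k}.\tag{2.1}$$
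In the lower bound, a passage of the mean perturbation from $-r^{1/2}$ to $r^{1/2}$ takes length $w$. The perturbation lies strictly between these levels only on a part of length $v$. Note that $v$ is continuous and increasing in $r$. Let
$$\rho_n(\varepsilon)=\sup\{r:\ n^3r^3v\le1\ \text{ or }\ n^3r^4v^{3/2}\le\varepsilon^2\}.\tag{2.2}$$

## 3. The estimators and the confidence region

Write $f_i=f(t_i)$ for any function $f$. For $b\in B$ and $f\in\mathcal G$ put
$$q_i(b,f)=(y_i-f_i)^2-V'(f_i,b)(y_i-f_i)-V(f_i,b).$$
Split the indices by their residues modulo 3 into $\mathcal I_1,\mathcal I_2,\mathcal I_3$. For an integer $M$, cut $[0,1]$ into $M$ equal blocks. On the subsample in use, let $\Pi_M=(\Pi_{ij})$ be the orthogonal projection onto vectors that are polynomials in $t_i$ of degree less than $k$ on each block. Set
$$Z_M(x)=\sum_{i\ne j}\Pi_{ij}x_ix_j.$$

### 3.1. The nonparametric component

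This step uses $\mathcal I_1$. Let $\tilde g$ be the least squares piecewise polynomial of degree less than $k$ on $\lceil n^{1/(2k+1)}\rceil$ blocks, and put $h=n^{1/2}\bar r$. Minimize $\max_i|q_i(b,f)|$ over $b\in B$ and $f\in\mathcal G$ with $\|f-\tilde g\|_\infty\le h$. Let $\hat g$ be the minimizing function. If no $f$ is admissible, take $\hat g=g_0$.

### 3.2. The parametric component

This step uses $\mathcal I_2$. Put $e_i=y_i-\hat g_i$ and take $M_0=\lceil(n\bar r)^2\rceil$ blocks. Let $W_i(b)$ be the value of $H(\hat g)\kappa(\hat g,b)$ at the left end of the block containing $t_i$. Define
$$\Psi(b)=\sum_iH(\hat g_i)q_i(b,\hat g),\qquad Q(b)=\sum_{i\ne j}W_i(b)\Pi_{ij}e_ie_j.$$
Let $\hat\beta$ minimize $|\Psi(b)|$ over $B$. A first confidence region is
$$\mathcal C_1=\Big\{b\in B:\ |\Psi(b)-Q(b)|\le A_1\Big[\Big(\sum_iq_i(b,\hat g)^2\Big)^{1/2}+n^{1-\gamma}+n\bar r\Big]\Big\}.\tag{3.1}$$

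### 3.3. Shrinking the region

This step uses $\mathcal I_3$. Let $\mathcal R$ be the set, possibly empty, of the numbers $2^j\max\{n^{-\gamma},\rho_n(0)\}$, $j\ge0$, that do not exceed $\bar r$. For $r\in\mathcal R$ put
$$\varepsilon_r=(n^3r^4v^{3/2})^{1/2},\qquad M=\lceil1/v\rceil,\qquad N=\lceil(nr)^2\rceil.$$
With $\hat q_i=q_i(\hat\beta,\hat g)$, call $r$ *accepted* if
$$\max_i|\hat q_i|\le A_2\varepsilon_r,\qquad Z_M(\hat q)\le A_2\varepsilon_r^2M^{1/2},\qquad Z_N(e)\le A_2N^{1/2}.\tag{3.2}$$
The final region is
$$\mathcal C=\{b\in\mathcal C_1:\ |b-\hat\beta|\le A_3r\text{ for every accepted }r\}.\tag{3.3}$$
It does not depend on $\varepsilon$.

## 4. Optimal rates

Define
$$r_n(\varepsilon)=\varepsilon n^{-1/2}+n^{-\gamma}+\min\{\rho_n(\varepsilon),\bar r\}.\tag{4.1}$$
Fix $0<\alpha<1/4$. In the theorems, the constants and the threshold for $n$ depend only on $\alpha$ and on the quantities fixed in (M1)–(M5).

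**Theorem 4.1.** *Assume* (M1)–(M5). *There are constants $A_1,A_2,A_3,C$ such that, for large $n$, the region* (3.3) *satisfies $P(\beta\in\mathcal C)\ge1-\alpha$ for all $P\in\mathcal P_n$, and*
$$P\{\operatorname{diam}\mathcal C\le Cr_n(\varepsilon)\}\ge1-\alpha\qquad\text{for all }\varepsilon\in[0,1]\text{ and }P\in\mathcal P_n(\varepsilon).$$

**Theorem 4.2.** *Assume* (M1)–(M5). *There is $c>0$ such that, for large $n$ and each $\varepsilon\in[0,1]$, some $P_0\in\mathcal P_n(\varepsilon)$ has the following property. Every region $\mathcal C'$ with coverage at least $1-\alpha$ on $\mathcal P_n$ satisfies*
$$P_0\{\operatorname{diam}\mathcal C'\ge c\,r_n(\varepsilon)\}\ge1-3\alpha.$$

The rate can be made explicit. With $\lambda=\gamma(k-1)/(2k+\gamma)$ we have $v=\min\{r^{1/(2k)},n^{3\lambda}r^{1/2+2\lambda}\}$, and hence
$$\rho_n(\varepsilon)=\max\Big\{n^{-6(1+\lambda)/(7+4\lambda)},\ \Big(\frac{\varepsilon^2}{n^3}\Big)^{4k/(16k+3)},\ \Big(\frac{\varepsilon^2}{n^{3+9\lambda/2}}\Big)^{4/(19+12\lambda)}\Big\}.\tag{4.2}$$
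The first entry is at least $n^{-6k/(6k+1)}$, with equality for $s=\infty$.

If $s\le8k+2$, then $r_n(\varepsilon)\asymp\varepsilon n^{-1/2}+n^{-(1-2/s)}$. Thus eight moments allow the rate $n^{-3/4}$ and no better. If $s=\infty$, then $v=w=r^{1/(2k)}$ for $r\ge n^{-6k/(6k+1)}$, and (4.1) gives the table of Section 1. In general the exponent at $\varepsilon=0$ is
$$\min\Big\{\gamma,\ \frac{6k(2+\gamma)}{14k+(4k+3)\gamma}\Big\},$$
which exceeds $4k/(4k+1)$ exactly when $s>8k+2$.

## 5. Detecting heteroscedasticity

Let $p\ge2$ and write $\theta=(\theta_1,\dots,\theta_{p-1})$. Homoscedasticity is the hypothesis $\theta=0$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every $P\in\mathcal P_n$ with $\theta=0$.

**Theorem 5.1.** *Assume* (M1)–(M5), *and suppose that $B$ has an interior point with $\theta=0$. There are $c,C>0$ such that the following hold for large $n$ and all $\varepsilon\in[0,1]$.*

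(i) *The test that rejects when $\mathcal C$ contains no point with $\theta=0$ has level $\alpha$. Its power is at least $1-2\alpha$ at every $P\in\mathcal P_n(\varepsilon)$ with $|\theta|>Cr_n(\varepsilon)$.*

(ii) *There is $P_0\in\mathcal P_n(\varepsilon)$ with $|\theta|\ge c\,r_n(\varepsilon)$ at which every level $\alpha$ test has power at most $2\alpha$.*

For instance, take $k=2$ and $s=\infty$ in example (C). The test then detects slopes equal to a large multiple of $n^{-12/13}$, while keeping its level under all homoscedastic laws in $\mathcal P_n$.

## 6. Auxiliary results and proof of Theorem 4.1

The letters $c$ and $C$ denote positive constants that may change from line to line. All stochastic orders and limits are uniform over the laws under consideration and over $\varepsilon$ and $r$. Since $k\ge2$, we have $\bar r\le n^{-8/9}$ and $h\le n^{-7/18}$.

For $b\in B$ and $f\in\mathcal G$ put $a=g-f$. Expanding the square gives
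$$q_i(b,f)=q_i+\Lambda_i\delta_i+\eta_i,\tag{6.1}$$
where
$$\Lambda=2a+V'(g,\beta)-V'(f,b),\qquad\eta=a^2+V(g,\beta)-V(f,b)-V'(f,b)a.$$
By Taylor's theorem and (M3),
$$\eta=\tilde\kappa a^2+D,\qquad D=V(g,\beta)-V(g,b),\qquad c\le\tilde\kappa=\kappa(f,b)+O(|a|)\le C.\tag{6.2}$$
Functions in $\mathcal G$ are uniformly Lipschitz. Also $D$ equals $(\beta-b)^TH(g)$ times a value of $\Gamma'$. Hence (M2) and (M4) give
$$\|D\|_\infty\ge c|b-\beta|,\qquad\|D\|_\infty+\|D'\|_\infty\le C|b-\beta|.\tag{6.3}$$

Let $\operatorname{ave}_U$ denote the average over the design points of one subsample in an interval $U$. If $n|U|$ is large, Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$ yield
$$\sup_U|a|+|U|\sup_U|a'|\le C\{(\operatorname{ave}_Ua^2)^{1/2}+|U|^k\|a^{(k)}\|_\infty\}.\tag{6.4}$$
Applied to polynomials, this shows that the diagonal entries of $\Pi_M$ are at most $CM/n$ when $n/M$ is large.

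Finally, let $n^{-\gamma}\le r\le\bar r$ and write $\nu=nr$, so that $1\le\nu\le n^{1/9}$. Then
$$w^{2k}\ge r,\qquad r^{1/2}\le v\le w\le\nu^{-2},\qquad n\nu^2w^{1+2k/\gamma}\ge1,\ \text{ with equality if }v<w.\tag{6.5}$$
All of this follows from (2.1) once $w\le\nu^{-2}$ is known. If $w=r^{1/(2k)}$, that bound is equivalent to $r\le\bar r$. Otherwise $\nu^2w=(nw^{2k/\gamma})^{-1}\le(nr^{1/\gamma})^{-1}\le1$.

For $r\in\mathcal R$ we have $r\ge\rho_n(0)$, and so in addition
$$\nu\ge n^{1/(6k+1)},\qquad\nu^3v\ge1,\qquad\nu^{-1/2}\le n\varepsilon_r^2=\nu^4v^{3/2}\le\nu\le v^{-1/2}.\tag{6.6}$$

**Lemma 6.1.** *Let $x_i$ be independent with means $m_i$ and variances at most $\sigma^2$. Put $m_*=\sum\Pi_{ii}m_i^2$. Then*
$$EZ_M(x)=|\Pi_Mm|^2-m_*,\qquad\operatorname{var}Z_M(x)\le2kM\sigma^4+8\sigma^2(|\Pi_Mm|^2+m_*).$$
*If $P\{Z_M(x)\le A\sigma^2M^{1/2}\}\ge\pi>0$, then $|\Pi_Mm|^2\le3m_*+C\sigma^2M^{1/2}/\pi$, where $C=C(A,k)$.*

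*Proof.* Let $\Pi^\circ$ be $\Pi_M$ with its diagonal removed, and let $\tilde x=x-m$. Then $Z_M-EZ_M=\tilde x^T\Pi^\circ\tilde x+2m^T\Pi^\circ\tilde x$. The two terms are uncorrelated, with variances at most $2\sigma^4kM$ and $4\sigma^2|\Pi^\circ m|^2$. This gives the moments.

Under the last hypothesis, Chebyshev's inequality gives $EZ_M\le A\sigma^2M^{1/2}+(\operatorname{var}Z_M/\pi)^{1/2}$. Now use $(8\sigma^2z/\pi)^{1/2}\le z/2+4\sigma^2/\pi$ with $z=|\Pi_Mm|^2+m_*$. $\square$

**Lemma 6.2.** *If $x_1,\dots,x_n$ are independent and $\|x_i\|_{s/2}\le C$, then*
$$\sum(x_i-Ex_i)=O_p(1)\Big\{\Big(\sum x_i^2\Big)^{1/2}+n^{1-\gamma}\Big\}.$$

*Proof.* Fix a large $m$. If $\sum P(x_i\ne0)\le m$, put $T=0$. Otherwise choose $T>0$ with $\sum E\min(x_i^2/T^2,1)=m$. By Chebyshev's inequality, outside an event of probability $5/m$ we have $\sum x_i^2\ge mT^2/2$, and the centered sum of the $x_i1\{|x_i|\le T\}$ is at most $mT$ in absolute value.

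In both cases $\sum P(|x_i|>T)\le m$. So outside an event of probability $1/m$, at most $m^2$ of the $|x_i|$ exceed $T$, and their sum is at most $m(\sum x_i^2)^{1/2}$. By Hölder's inequality,
$$\sum E|x_i|1\{|x_i|>T\}\le C\sum P(|x_i|>T)^\gamma\le Cm^\gamma n^{1-\gamma}.\qquad\square$$

**Lemma 6.3.** *On $\mathcal P_n$ we have $\|\hat g-g\|_\infty\le2h$ with probability tending to one. On $\mathcal P_n(\varepsilon)$ with $\varepsilon\ge n^{-3/4}$, we also have $\|\hat g-g\|_\infty\le C\varepsilon$ with probability tending to one.*

*Proof.* With probability $1-O(1/n)$ all $|\delta_i|\le n^{1/4}$, and truncation at this level changes the means by $O(n^{-7/4})$. Bernstein's inequality for the $k$ coefficients on each block, with the Taylor bound for the bias, gives
$$\|\tilde g-g\|_\infty=O_p\big(n^{-k/(2k+1)}(\log n)^{1/2}\big)=o_p(h).$$
This proves the first claim and shows that $(\beta,g)$ is admissible in Section 3.1.

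On $\mathcal P_n(\varepsilon)$, the minimizer $(b,\hat g)$ therefore satisfies $|\Lambda_i\delta_i+\eta_i|\le2\varepsilon$ on $\mathcal I_1$. The errors are now bounded and centered, with variances bounded below. So each of the events $\delta_i\ge c$ and $\delta_i\le-c$ has probability at least $c$. With probability tending to one, both occur in every run of $C\log n$ indices of $\mathcal I_1$.

Since $\Lambda$ and $\eta$ are uniformly Lipschitz, it follows that $\|\Lambda\|_\infty+\|\eta\|_\infty\le C(\varepsilon+n^{-1}\log n)\le C\varepsilon$. By (M3), the bound on $\Lambda$ gives $\|a\|_\infty\le C(\varepsilon+|b-\beta|)$. By (6.2) and (6.3), $|b-\beta|\le C(\varepsilon+\|a\|_\infty^2)$. As $\|a\|_\infty\le2h\to0$, the second claim follows. $\square$

**Lemma 6.4.** *If $A_1$ and $n$ are large, $\mathcal C_1$ has coverage at least $1-\alpha/3$ on $\mathcal P_n$. With $\bar\omega=n^{-1}\sum\omega_i$,*
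$$\operatorname{diam}\mathcal C_1=O_p\big((\bar\omega/n)^{1/2}+n^{-\gamma}+\bar r\big).$$
*On $\mathcal P_n(\varepsilon)$ with $\varepsilon\ge n^{-3/4}$, we have $|\hat\beta-\beta|=O_p(\varepsilon^2+\varepsilon n^{-1/2})$.*

*Proof.* Condition on the first subsample, and suppose that $a=g-\hat g$ satisfies $\|a\|_\infty\le2h$. Note that $nh^2\le M_0$ and $M_0^{-2k}\le\bar r$, and that $nh^3$ and $M_0h^2$ are bounded.

Let $Z^{(l)}$ be the part of $Z_{M_0}(e)$ that comes from block $l$. The sum of $a_i^2$ over a block is bounded. Lemma 6.1 for one block, with polynomial approximation of $a$, gives
$$EZ^{(l)}=\sum_{\text{block }l}a_i^2+O(nM_0^{-2k-1}+h^2),\qquad\operatorname{var}Z^{(l)}\le C.$$
Hence $Q(\beta)=\sum W_i(\beta)a_i^2+O_p(n\bar r)$. By (6.2),
$$E\Psi(\beta)=\sum W_i(\beta)a_i^2+O(nh^3+nh^2/M_0).$$
Lemma 6.2, applied to each coordinate of $\Psi(\beta)$, now shows that $|\Psi(\beta)-Q(\beta)|$ is $O_p(1)$ times the bracket in (3.1) at $b=\beta$. This proves coverage.

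Next,
$$q_i(b,\hat g)-q_i(\beta,\hat g)=\{V(\hat g_i,\beta)-V(\hat g_i,b)\}+\{V'(\hat g_i,\beta)-V'(\hat g_i,b)\}e_i.$$
Multiply by $(\beta-b)^TH(\hat g_i)$ and sum. The first terms contribute at least $cn|b-\beta|^2$, because $\hat g\in\mathcal G$. Summation by parts bounds the contribution of the second terms by $C|b-\beta|^2\max_j|\sum_{i\le j}e_i|=|b-\beta|^2o_p(n)$. So with probability tending to one,
$$|\Psi(b)-\Psi(\beta)|\ge cn|b-\beta|\quad\text{for all }b\in B.\tag{6.7}$$

When $\beta$ is replaced by $b$, the correction $Q$ changes by at most $C|b-\beta|\sum_l|Z^{(l)}|=|b-\beta|O_p(M_0)$. The bracket in (3.1) changes by $|b-\beta|O_p(n^{1/2})$. Both changes are negligible against (6.7). Thus $n\sup_{b\in\mathcal C_1}|b-\beta|$ is $O_p(1)$ times the bracket at $\beta$. The diameter bound follows, since $Eq_i(\beta,\hat g)^2\le C(\omega_i+h^2)$ and $hn^{-1/2}=\bar r$.

Finally, on $\mathcal P_n(\varepsilon)$ we may assume $\|a\|_\infty\le C\varepsilon$. The summands of $\Psi(\beta)$ are then $O(\varepsilon)$, with means $O(\varepsilon^2)$. By (6.7), $|\hat\beta-\beta|\le C|\Psi(\beta)|/n$, which gives the last claim. $\square$

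**Lemma 6.5.** *If $A_2$ and $n$ are large, each $r\in\mathcal R$ is accepted with probability at least $1-\alpha/2$ under every $P\in\mathcal P_n(\varepsilon_r)$.*

*Proof.* By (6.6), $n^{-3/4}\le\varepsilon_r\le1$. Apply Lemmas 6.3 and 6.4 together with (6.1), (6.2) and (6.6). Outside an event of probability $\alpha/4$ determined by the first two subsamples,
$$|\hat q_i|\le C\varepsilon_r,\qquad\sum\eta_i^2\le C\varepsilon_r^2(n\varepsilon_r^2+1)\le C\varepsilon_r^2M^{1/2},\qquad\sum a_i^2\le Cn\varepsilon_r^2\le CN^{1/2}.$$
Here $C$ does not depend on $A_2$. Lemma 6.1 and Chebyshev's inequality finish the proof. $\square$

The next lemma is the main step.

**Lemma 6.6.** *Let $P\in\mathcal P_n$ and $r\in\mathcal R$. Let $b\in B$ and $f\in\mathcal G$ be nonrandom, with $\|f-g\|_\infty\le2h$ and $|b-\beta|=Rr$. Let $\pi$ be the probability that* (3.2) *holds with $(b,f)$ in place of $(\hat\beta,\hat g)$. Then $\pi\le C/R$ for large $n$, where $C$ may depend on $A_2$.*

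*Proof.* We may assume that $\pi>0$ and that $R$ exceeds a large constant.

*Step 1: consequences of acceptance.* Let $p_i$ be the probability that $|q_i(b,f)|>A_2\varepsilon_r$. Let $x_i$ be zero on this event and equal to $q_i(b,f)$ otherwise, and put $m_i=Ex_i$. From $\pi\le\exp(-\sum p_i)$ we get $\sum p_i\le1/\pi$. Since $q_i(b,f)\ge-C$ and $\|q_i(b,f)\|_{s/2}\le C$,
$$-Cp_i\le\eta_i-m_i\le Cp_i^\gamma.\tag{6.8}$$
We have $m_i^2\le\eta_i^2+2|m_i||m_i-\eta_i|$ and $\sum p_i^\gamma\le n^{1-\gamma}/\pi\le nr/\pi$. So the diagonal term in Lemma 6.1 satisfies
$$m_*\le Cv^{-1}(h^4+R^2r^2+\varepsilon_rr/\pi).$$

Put $\Theta=\varepsilon_r^2v^{-1/2}=\nu^2\,nvr^2$. By (6.6), $v\Theta=\nu^4v^2/n\ge\nu^{-2}/n\ge n^{-11/9}$. On the other hand $h^4\le n^{-14/9}$, $r^2\le n^{-16/9}$ and $\varepsilon_rr\le r^{3/2}\le n^{-12/9}$. For the residuals $y_i-f_i$, the diagonal term of $Z_N$ is $O(Nh^2)=O(1)$. Lemma 6.1 therefore gives
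$$\sum p_i\le\frac1\pi,\qquad|\Pi_Mm|^2\le C\Theta\Big(\frac1\pi+R^2n^{-5/9}\Big),\qquad|\Pi_Na|^2\le\frac{C\nu}{\pi}.$$
It now suffices to prove at least one of the inequalities
$$\sum p_i\ge cR,\qquad|\Pi_Mm|^2\ge cR^2\Theta,\qquad|\Pi_Na|^2\ge cR\nu.\tag{6.9}$$

*Step 2: two local implications.* Call the $M$ blocks fine and the $N$ blocks coarse. Let the interval $U$ be a union of fine blocks containing $n_U$ points of the subsample. Let $\mathcal E(U)$ be its contribution to $|\Pi_Mm|^2$, so that $\mathcal E(U)\ge n_U(\operatorname{ave}_Um)^2$. By (6.8) and Jensen's inequality, for $z>0$,
$$\operatorname{ave}_U\eta\ge z\quad\Longrightarrow\quad\mathcal E(U)\ge n_Uz^2/4\ \text{ or }\ \sum_Up_i\ge cn_Uz^{1/\gamma},\tag{6.10}$$
$$\operatorname{ave}_U\eta\le-z\quad\Longrightarrow\quad\mathcal E(U)\ge n_Uz^2/4\ \text{ or }\ \sum_Up_i\ge cn_Uz.\tag{6.11}$$

By (6.3) there is an interval $I$ of length at least $c$, made of fine blocks, on which $D$ has one sign and $|D|\ge c_0Rr$. If the sign is positive, then $\eta\ge c_0Rr$ on $I$. In that case (6.10) gives (6.9), because $nr^2\ge\Theta$ and $nr^{1/\gamma}\ge1$.

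*Step 3: many near-zeros of $a$.* Suppose that $D\le-c_0Rr$ on $I$. Choose $c_1>0$ so small that, on $I$,
$$|a|\le2c_1(Rr)^{1/2}\quad\text{implies}\quad\eta\le-c_0Rr/2.$$
Consider the coarse blocks inside the middle half of $I$. Suppose that $|a|>c_1(Rr)^{1/2}$ throughout at least half of them. Then $a$ has constant sign on each of these blocks, so $|\Pi_Na|^2\ge cnRr$ and (6.9) holds.

Otherwise at least $cN$ of the blocks contain a point $t^*$ with $|a(t^*)|\le c_1(Rr)^{1/2}$. Let $\ell\ge1$ be a constant to be chosen. Surround one such point in each of these blocks by a window $U$ that is made of fine blocks and has length between $\ell w$ and $2\ell w$. Since $w\le2/N\to0$, the windows lie in $I$, and at least $c\nu^2/\ell$ of them are pairwise disjoint. Thus (6.9) follows if every window satisfies
$$\mathcal E(U)\ge cR^2nvr^2\quad\text{or}\quad\sum_Up_i\ge cR\nu^{-2}.\tag{6.12}$$

*Step 4: the cost of one window.* If $\operatorname{ave}_U\eta\ge Rw^{2k}$, then (6.10) gives (6.12), since $w^{1+4k}\ge vr^2$ and $nw^{1+2k/\gamma}\ge\nu^{-2}$ by (6.5).

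If not, (6.2) and $|D|\le CRw^{2k}$ give $\operatorname{ave}_Ua^2\le CRw^{2k}$. For $R\ge\ell^{2k}$, (6.4) then yields $\sup_U|a'|\le CR^{1/2}w^{k-1}/\ell$, with $C$ independent of $\ell$. As $vw^{k-1}=r^{1/2}$, we obtain $|a|\le(c_1+C/\ell)(Rr)^{1/2}$ on the fine block containing $t^*$. Fix $\ell\ge C/c_1$. Then $\eta\le-c_0Rr/2$ on that block. Now (6.11) gives (6.12), because $nvr=\nu v\ge\nu^{-2}$ by (6.6). $\square$

*Proof of Theorem 4.1.* Choose $A_1$ and $A_2$ as in Lemmas 6.4 and 6.5. Coverage can fail only if $\beta\notin\mathcal C_1$ or some $r<|\hat\beta-\beta|/A_3$ is accepted. Condition on the first two subsamples, with $\|\hat g-g\|_\infty\le2h$. By Lemma 6.6, summed over the dyadic grid, the second event has probability at most $2C/A_3$. Coverage follows for large $A_3$.

Now let $P\in\mathcal P_n(\varepsilon)$ and $r'=\max\{n^{-\gamma},\rho_n(\varepsilon)\}$. If $r'>\bar r/2$, then $\bar r\le2r_n(\varepsilon)$, and Lemma 6.4 bounds the diameter because $\bar\omega\le\varepsilon^2$. Otherwise choose $r\in\mathcal R\cap[r',2r']$. By (2.2), $\varepsilon_r\ge\varepsilon$. By Lemma 6.5, $r$ is accepted with probability at least $1-\alpha/2$, and then $\operatorname{diam}\mathcal C\le2A_3r\le4A_3r_n(\varepsilon)$. $\square$

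## 7. Proofs of Theorems 4.2 and 5.1

Write TV for total variation distance. Both lower bounds follow from one construction.

**Lemma 7.1.** *Let $\beta_1$ be an interior point of $B$, and let $u\in\mathbb R^p$ satisfy $u^TH>0$ on $J$. There is $c>0$ such that, for large $n$ and each $\varepsilon\in[0,1]$, there exist*

- *a number $\Delta$ with $|\Delta|\ge c\,r_n(\varepsilon)$,*
- *a law $P_0\in\mathcal P_n(\varepsilon)$ with mean $g_0$ and parameter $\beta_0=\beta_1+\Delta u$,*
- *a mixture $\bar P$ of laws in $\mathcal P_n$ with parameter $\beta_1$,*

*for which $\mathrm{TV}(P_0,\bar P)\le\alpha$.*

*Proof.* Let $r$ be the largest of the three terms in (4.1). We take $|\Delta|=c_*^2r$, where $c_*\in(0,1)$ is a small constant. No other constant below depends on $c_*$.

*Step 1: four-point laws.* Evaluate $V'$ and $d$ at $(g_0(t_i),\beta_0)$ to obtain $V_i'$ and $d_i$. Let $\tau=c_2\varepsilon$ for a small constant $c_2$, and put
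$$y_i=g_0(t_i)+V_i'/2+d_iS_i(1+\tau T_i)^{1/2},$$
where all the $S_i,T_i$ are independent with values $\pm1$. Then $q_i(\beta_0,g_0)=\tau d_i^2T_i$.

For a function $a$ with $\|a\|_\infty=o(1)$ and numbers $|\zeta_i|\le1$, define a law $P^*_{a,\zeta}$ by
$$ET_i=\zeta_i,\qquad ES_i=\frac{a_i-V_i'/2}{d_i\mu_\tau},\qquad\mu_\tau=\frac{(1+\tau)^{1/2}+(1-\tau)^{1/2}}2.$$
Since $|V_i'|/(2d_i)\le1-c$, the $ES_i$ stay away from $\pm1$ when $c_2$ is small. For such $c_2$, the law $P_0=P^*_{0,0}$ has mean $g_0$ and parameter $\beta_0$, and it belongs to $\mathcal P_n(\varepsilon)$.

*Step 2: correcting the first two moments.* Suppose that $g_0+a\in\mathcal G$. Put
$$\eta=a^2+V(g_0+a,\beta_1)-V(g_0,\beta_0)-V'(g_0,\beta_0)a,\qquad\varphi_i=\eta_i-\tau d_i^2\zeta_i.$$
We claim that some $P_{a,\zeta}\in\mathcal P_n$, with mean $g_0+a$ and parameter $\beta_1$, satisfies
$$\mathrm{TV}(P_{a,\zeta},P^*_{a,\zeta})\le C\Big(\sum\tau^2\zeta_i^2\Big)^{1/2}+C\sum\{(\varphi_i)_-+(\varphi_i)_+^{1/\gamma}\}.\tag{7.1}$$

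First replace $\mu_\tau$ in $ES_i$ by $E(1+\tau T_i)^{1/2}=\mu_\tau+O(\tau|\zeta_i|)$. This makes the mean exactly $g_0+a$. By the Hellinger bound for product measures, it costs at most the first term of (7.1). Computing $Eq_i(\beta_0,g_0)$ shows that the variance of $y_i$ is now $V_*-\varphi_i$, where $V_*=V(g_0(t_i)+a_i,\beta_1)$ is the required value.

If $\varphi_i<0$, mix in a point mass at the mean, with weight $|\varphi_i|/(V_*+|\varphi_i|)$. If $\varphi_i>0$, mix in a symmetric two-point law about the mean, with weight $\pi_i=(\varphi_i/V_*)^{1/\gamma}$ and variance $V_*-\varphi_i+\varphi_i/\pi_i$. In both cases the variance becomes $V_*$, and the cost is at most the second term of (7.1).

The four original points lie within $3d_i$ of the mean. The two new points add at most $\pi_i^{1/s}(V_*+\varphi_i/\pi_i)^{1/2}\le2V_*^{1/2}$ to the $L_s$ norm of the error. So (M5) holds, and the claim is proved.

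*Step 3: the first two terms of* (4.1). If $r=\varepsilon n^{-1/2}$, take $\Delta>0$, $a=0$ and $\zeta_i=\eta_i/(\tau d_i^2)$. Then $\varphi_i=0$ and $\sum\zeta_i^2\le Cc_*^4$. If $r=n^{-\gamma}$, take $\Delta<0$, $a=0$ and $\zeta=0$. Then $0\le\varphi_i\le Cc_*^2n^{-\gamma}$. In either case $\mathrm{TV}(P_0,P_{a,\zeta})\le Cc_*^2$, which proves the lemma in these cases.

From now on let $r=\min\{\rho_n(\varepsilon),\bar r\}\ge n^{-\gamma}$, and take $\Delta=c_*^2r$. Then (6.5) applies and $\nu=nr\ge n^{1/(6k+1)}$. By (2.2),
$$\nu^3v\le1\qquad\text{or}\qquad\nu^4v^{3/2}\le n\varepsilon^2.\tag{7.2}$$

*Step 4: a mean with random sign changes.* Choose smooth odd functions $\psi_0,\psi_1$, nonnegative on $[0,\infty)$, such that

- $x\le\psi_0(x)\le1$ on $[0,\frac12]$, and $\psi_0=1$ on $[\frac12,\infty)$;
- $\psi_1(x)=x$ on $[0,\frac12]$, and $\psi_1=0$ on $[1,\infty)$.

Put $\psi=\psi_0+(w/v-1)\psi_1$. Then $|\psi(x)|\ge\min(1,|x|w/v)$, and $|\psi|\le1$ if $v=w$. When $v<w$, the function overshoots in order to cross zero faster.

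Cut $[0,1]$ into $N=\lceil\nu^2\rceil$ equal cells, and note that $w\le2/N$. Let $\xi_0,\dots,\xi_N$ be fair signs. Let $X_j$ have a fixed smooth density rescaled to the middle half of cell $j$, vanishing smoothly outside it. All these variables are independent. On cell $j$ put
$$\phi(t)=\frac{\xi_j+\xi_{j-1}}2+\frac{\xi_j-\xi_{j-1}}2\,\psi\Big(\frac{16(t-X_j)}w\Big).$$
This equals $\xi_{j-1}$ near the left end of the cell and $\xi_j$ near the right end, so $\phi$ is smooth on $[0,1]$.

Let $\chi=(1-\phi^2)_+$ and $\bar\chi=E\chi$. On cell $j$,
$$\chi\le1\{|t-X_j|\le v\},\qquad\bar\chi\le\min(\tfrac12,CNv).\tag{7.3}$$
There $\bar\chi$ is the convolution of the density of $X_j$ with a bounded function, and it vanishes near the ends of the cell. Hence $|\bar\chi^{(l)}|\le CN^l\le Cw^{-l}$ for $l\le k$.

With $F=\Gamma'(\beta_1^TH(g_0))\,u^TH(g_0)>0$, define
$$a=\phi\,\Big\{\frac{\Delta F}{\kappa(g_0,\beta_1)(1-\bar\chi)}\Big\}^{1/2}.$$
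Since $r^{1/2}w/v=w^k$, we have $|a^{(l)}|\le Cc_*w^{k-l}$ for $l\le k$. Thus $\|a\|_\infty\to0$, and $g_0+a\in\mathcal G$ when $c_*$ is small.

Given the $X_j$, the function $a$ is linear in $(\xi_{j-1},\xi_j)$ on cell $j$. Both coefficients are bounded by $\bar a=Cc_*(r^{1/2}+w^k1\{|t-X_j|\le w\})$, and
$$\sum_{\text{cell }j}\bar a_i^2\le Cc_*^2(nr/N+nw^{1+2k})\le Cc_*^2/\nu.\tag{7.4}$$
The last step uses (6.5). If $v=w$, then $nw^{1+2k}=\nu w\le1/\nu$. Otherwise $nw^{1+2k}=\nu^{-2}w^{2k(1-1/\gamma)}\le\nu^{-2}r^{1-1/\gamma}\le1/\nu$.

*Step 5: the cost of the correction.* Taylor expansion gives
$$\eta=\frac{\Delta F}{1-\bar\chi}(\phi^2-1)_++\frac{\Delta F}{1-\bar\chi}(\bar\chi-\chi)+O(|a|^3+r^{3/2}).\tag{7.5}$$
We bound the contribution of each term to (7.1), for every realization of the $\xi_j$ and $X_j$.

The first term is zero if $v=w$. Otherwise it lies between $0$ and $Cc_*^2w^{2k}$, and it is nonzero at no more than $CNnw$ design points. By the equality in (6.5), it contributes at most $Cc_*^2n\nu^2w^{1+2k/\gamma}=Cc_*^2$.

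By (7.4), the remainder contributes at most $C(w^k\nu+nr^{3/2})=o(1)$.

For the second term there are two cases. If $\nu^3v\le1$, take $\zeta=0$. By (7.3), the term contributes at most $C\Delta nNv\le Cc_*^2$. If $\nu^3v>1$, let $\tau d_i^2\zeta_i$ equal the second term at $t_i$, so that it cancels from $\varphi_i$. This choice is admissible: (7.2) gives $n\varepsilon^2\ge\nu^{-1/2}$, and hence $|\zeta_i|\le Cr/\varepsilon=o(1)$. Moreover $\sum\tau^2\zeta_i^2\le Cnr^2=o(1)$.

Let $\bar P$ and $\bar P^*$ be the averages of $P_{a,\zeta}$ and $P^*_{a,\zeta}$ over the $\xi_j$ and $X_j$. We have shown that $\mathrm{TV}(\bar P,\bar P^*)\le Cc_*^2+o(1)$.

*Step 6: comparing $\bar P^*$ with $P_0$.* It suffices to compare the laws of the signs $S_i,T_i$. Let $(\tilde a,\tilde\zeta)$ be an independent copy of $(a,\zeta)$. There are bounded nonrandom numbers $b_i>0$ such that
$$E_0\Big(\frac{d\bar P^*}{dP_0}\Big)^2=E\prod_i(1+b_ia_i\tilde a_i)(1+\zeta_i\tilde\zeta_i)\le\big(Ee^{2\Sigma_1}\,Ee^{2\Sigma_2}\big)^{1/2},$$
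where $\Sigma_1=\sum b_ia_i\tilde a_i$ and $\Sigma_2=\sum\zeta_i\tilde\zeta_i$.

Given the locations $X_j$ and $\tilde X_j$, we have $\Sigma_1=\sum_{|j-l|\le1}c_{jl}\xi_j\tilde\xi_l$, with $|c_{jl}|\le Cc_*^2/\nu$ by (7.4). Averaging over the $\xi_j$ and using $\cosh x\le e^{x^2/2}$ gives
$$Ee^{2\Sigma_1}\le\exp(CNc_*^4/\nu^2)\le\exp(Cc_*^4).$$

The sum $\Sigma_2$ is zero unless $\nu^3v>1$. In that case write $\Sigma_2=\sum_jY_j$, where $Y_j$ is the sum over cell $j$. On this cell $\zeta$ has mean zero and depends only on $(\xi_{j-1}\xi_j,X_j)$. So the $Y_j$ are independent and centered. Put $y_*=nvr^2/\varepsilon^2$. By (7.2), $y_*\le\nu^{-2}v^{-1/2}\le1$. By (7.3),
$$|Y_j|\le Cc_*^4y_*,\qquad E|Y_j|\le Cc_*^4(r/\varepsilon)^2\sum_{\text{cell }j}\bar\chi_i^2\le Cc_*^4y_*Nv.$$
Therefore
$$Ee^{2\Sigma_2}\le\exp\Big(C\sum_jEY_j^2\Big)\le\exp(Cc_*^8y_*^2N^2v)\le\exp(Cc_*^8).$$

It follows that $\mathrm{TV}(\bar P^*,P_0)\le Cc_*^2$. Together with Step 5, this gives $\mathrm{TV}(\bar P,P_0)\le\alpha$ for small $c_*$ and large $n$. $\square$

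*Proof of Theorem 4.2.* Apply Lemma 7.1 with $u=(1,0,\dots,0)^T$. Coverage gives $P_0(\beta_0\in\mathcal C')\ge1-\alpha$ and $\bar P(\beta_1\in\mathcal C')\ge1-\alpha$. Under $P_0$, the region therefore contains both points with probability at least $1-3\alpha$. $\square$

*Proof of Theorem 5.1.* Part (i) follows from Theorem 4.1. For part (ii), apply Lemma 7.1 with a homoscedastic $\beta_1$ and $u=(u_0,1,0,\dots,0)^T$, where $u_0>\max_J|H_1|$. Under $P_0$ we have $|\theta|=|\Delta|$. A level $\alpha$ test rejects with probability at most $\alpha$ under $\bar P$, and hence at most $2\alpha$ under $P_0$. $\square$
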